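# The Least Bias in Rate-Limited Fault Estimation for Non-minimum Phase Systems: Group Delay and a Hidden Logarithmic Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inversion-based filters can estimate step and ramp faults without asymptotic bias despite zeros on or outside the unit circle. We determine how far this extends to all faults whose rate is at most one. Consider an observable discrete-time linear system of order at most $n$, with an unknown initial state and one fault channel. Suppose that the reciprocals of its zeros on or outside the circle are at distance at least $\delta\in(0,1]$ from $1$. Let $\tau$ be the zero-frequency group delay of its all-pass factor, and let $h=\sqrt{4-\delta^2}\,\log n/(2\pi\delta)$. The least worst-case bias of an estimator with delay $d$, linear or not, lies between $(\tau-d)_+$ and $(\tau+h-d)_+$, up to a remainder that is $o(\tau+h)$ as $n\to\infty$. Both bounds double for stable linear filters that are unbiased for ramps. For $\delta\ge1/n$, both ends are attained to the same accuracy. In particular, zeros lying only about $\delta n^{-\log n}$ outside the circle can act as an extra delay of $h$ samples, whereas a system whose zeros lie on the circle has bias $O(1/\delta)$. The upper bounds hold for any number of fault channels.

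## 1. Introduction

The zeros of a system limit what its output reveals about an unknown input. Without invariant zeros, the input can be reconstructed in finite time [1]. With stable zeros, it can be reconstructed asymptotically [2], [3]. Zeros outside the unit circle can be handled by accepting a delay, but that method excludes zeros on the circle [4].

Naderi and Khorasani [5] restrict the fault instead. Under an observability condition that excludes a zero at $z=1$, they construct one filter that is asymptotically unbiased for steps and another for ramps. Part of their motivation is that a zero near the circle cannot reliably be classified as inside, on, or outside it. They leave broader classes of faults for future work. We study the class of all faults with bounded increments, which contains steps, ramps and arbitrary drifts.

For this class, the worst-case bias of a linear filter is the $\ell^1$ norm of its step error. The corresponding $\ell^2$ problem has a closed-form solution: in the scalar case the least error energy is the quantity $\tau$ defined below [6]. Problems in $\ell^1$ are usually solved one plant at a time by linear programming [7]. For one channel and no delay, our problem is also the interpolation problem behind resolvent bounds for power-bounded matrices. There, Szehr [10] improved results of Davies and Simon [8] and Zarouf [9] to $O(n/\delta)$. This is the best earlier bound that we know for our problem. It is linear in $n$ even when $\tau$ is almost zero.

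Our contributions, for one fault channel, are the following. *First*, we bound the least bias of every system from both sides, with leading constant one. The lower bound applies to all estimators, and the upper bound replaces $n/\delta$ by $\tau+h$. *Second*, we show that unbiasedness for ramps doubles both bounds, while unbiasedness for polynomials of higher degree costs nothing more. *Third*, for $\delta\ge1/n$ we construct systems that attain the upper bound, including the constant in $h$. The zeros responsible are almost invisible to the $\ell^2$ criterion.

We use several known tools. The duality in Lemma 1 is standard in optimal recovery and $\ell^1$ control [7], [15]. The first step in the proof of Theorem 2 is a form of Schäffer's $\sqrt n$ bound [11], obtained by the dilation argument of [10], [12]. Random zeros were used for Schäffer's problem in [13]; see also [14]. Those lower bounds concern a point inside the disc. Our point is on the boundary, and we reach it by sampling a Carleman-type integral formula.

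Sections 2 and 3 give the problems and the notation. Section 4 states the general bounds, Section 5 the extremal construction, and Section 6 three case studies. Proofs are in the appendices.

## 2. Problem Statement

Consider the real system

$$
x(k+1)=Ax(k)+Bu(k)+Lf(k)+w(k),\qquad y(k)=Cx(k)+Du(k)+Ef(k)+v(k),
$$

with $f(k)\in\mathbb R^p$ and $\dim x\le n$, where $n\ge3$. The initial state is unknown. The noises are white with zero mean, and their law does not depend on $x(0)$ or $f$. The response to the known input can be subtracted, so we set $u=0$. In the delay variable $\lambda=1/z$, put

$$
M(\lambda)=\begin{bmatrix}I-\lambda A&-\lambda L\\ C&E\end{bmatrix},\qquad G(\lambda)=E+\lambda C(I-\lambda A)^{-1}L .
$$

**Assumption A.** The pair $(A,C)$ is observable, and $M(1)$ has full column rank.

This assumption is in force throughout. If an observable system violates the rank condition, some nonzero constant fault is invisible and every estimator has infinite worst-case bias.

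### 2.1 Problem 1: Arbitrary estimators

Let $\mathcal F$ be the set of faults whose increments $\Delta f(k)=f(k)-f(k-1)$ satisfy $\|\Delta f(k)\|_\infty\le1$ for $k\ge1$. An *estimator* is a sequence of measurable functions $\hat f(k)$ of $y(0),\dots,y(k)$ with finite mean. For an integer delay $d\ge0$, determine

$$
\beta(d)=\inf_{\hat f}\ \limsup_{k\to\infty}\ \sup_{x(0),\,f\in\mathcal F}\|\mathbb E\hat f(k)-f(k-d)\|_\infty .
$$

### 2.2 Problem 2: Filters unbiased for steps, ramps and polynomials

A *stable filter* is a real rational matrix $K$ such that $K$ and $KC(I-\lambda A)^{-1}$ have no poles in $|\lambda|\le1$. The estimate $\hat f=Ky$ then forgets $x(0)$ and has bounded variance. The filters of [5] are of this kind, since they are stable recursions driven by finite-window signals that vanish on the free response.

Put $H=KG$. The filter has *type* $q\ge1$ if $\lambda^dI-H$ vanishes to order at least $q$ at $1$. Equivalently, it is asymptotically unbiased for polynomial faults of degree less than $q$. Write

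$$
H(\lambda)=\lambda^dI-(1-\lambda)W(\lambda),\qquad W(\lambda)=\sum_{j\ge0}W_j\lambda^j. \tag{1}
$$

Up to a vanishing transient, the bias is $-\sum_{j<k}W_j\Delta f(k-j)$. Its asymptotic worst case over $\mathcal F$ is therefore

$$
\|W\|=\max_i\sum_{j,l}|(W_j)_{il}| .
$$

Determine $\beta_q(d)$, the infimum of $\|W\|$ over stable filters of type $q$.

## 3. Notations

Let $\gamma$ be the greatest common divisor of the maximal minors of $M$. Then $\deg\gamma\le n$ and $\gamma(1)\ne0$. Let $\Lambda$ be the multiset of roots of $\gamma$ in the closed unit disc. It is invariant under conjugation. Its elements are the reciprocals of the invariant zeros on or outside the circle, with $0$ representing a zero at infinity.

Fix $\delta\in(0,1]$ such that $|1-\xi|\ge\delta$ for all $\xi\in\Lambda$, and put $\theta=2\arcsin(\delta/2)$. Define

$$
a(\lambda)=\prod_{\xi\in\Lambda}(\lambda-\xi),\qquad b(\lambda)=\prod_{\xi\in\Lambda}\frac{\lambda-\bar\xi}{1-\xi\lambda},
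$$

$$
\tau=\sum_{\xi\in\Lambda}\frac{1-|\xi|^2}{|1-\xi|^2},\qquad h=\frac{\log n}{2\pi}\cot\frac\theta2=\frac{\sqrt{4-\delta^2}}{2\pi\delta}\log n .
$$

Thus $\tau$ is the group delay of the all-pass factor $b$ at zero frequency. Note that $\delta\tau\le2n$ and $\delta h\ge\frac14\log n$. Remainders are expressed through

$$
\rho(T)=\delta^{-1}(2+\delta T)^{1/3}\log^{2/3}(2+\delta T).
$$

In particular, $\rho(\tau+h)=o(\tau+h)$ as $n\to\infty$, uniformly in the system and in $\delta$.

Let $\mathcal I=\{t:\theta\le|t|\le\pi\}$. The Poisson kernel and the harmonic measure of this arc are

$$
P_\lambda(t)=\frac{1-|\lambda|^2}{|e^{it}-\lambda|^2},\qquad \chi(\lambda)=\frac1{2\pi}\int_{\mathcal I}P_\lambda(t)\,dt .
$$

We write $\lambda=e^{-s}$ with $s=\alpha+i\omega$. The left shift is $(\sigma\varphi)(j)=\varphi(j+1)$, and $c_q=\min(q,2)$. All constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute.

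## 4. Bounds on the Least Bias

### 4.1 Reduction to the zeros

Let $\Gamma(d)$ be the supremum of $|\varphi(d)|$ over bounded real sequences $(\varphi(j))_{j\ge0}$ with

$$
a(\sigma)\varphi=0,\qquad |\varphi(j)-\varphi(j+1)|\le1\quad(j\ge0). \tag{2}
$$

**Lemma 1.** *(a) We have $\beta(d)=\beta_1(d)$, and finite impulse response (FIR) filters approach this value. (b) For every stable filter, $\det H/a$ has no poles in the closed unit disc. (c) We have $\beta(d)\le\Gamma(d)$, with equality if $p=1$.*

*Proof.* See Appendix A.

**Lemma 2.** *For every $q\ge2$, $\ \beta_1(d)\le\beta_q(d)=\beta_2(d)\le2\beta_1(d)$.*

*Proof.* See Appendix B.

We also need two analytic estimates. The first says that $|b|$ and $n^{-\chi/2}$ behave near $1$ like pure delays of $\tau$ and $h$ samples.

**Lemma 3.** *If $\alpha>0$ and $|s|\le\delta/4$, then*

$$
-\log|b(e^{-s})|=\tau\alpha(1+\epsilon_1),\qquad \tfrac12(\log n)\chi(e^{-s})=h\alpha(1+\epsilon_2),
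$$

*where $|\epsilon_1|,|\epsilon_2|\le80|s|^2/\delta^2$.*

**Lemma 4.** *Let $F$ be analytic on $|s|\le\eta$, and let $Q\ge4$. Suppose that $|F(s)|\le2/\alpha$ for $\alpha>0$ and $|F(s)|\le Q/|\alpha|$ for $\alpha<0$. Then $|F(s)|\lesssim\eta^{-1}\log Q$ for real $s\in[-\eta/\log(2Q),0]$.*

*Proof.* Both lemmas are proved in Appendix C.

### 4.2 Systems with zeros inside or on the unit circle

The following is a form of Bohr's classical inequality for sequences with a spectral gap. We include it for comparison with Theorem 4.

**Theorem 1.** *Let Assumption A hold. If $\Lambda$ is empty, then $\beta_q(d)=0$. If $\Lambda$ lies on the unit circle, then $\beta_q(d)\lesssim1/\delta$. Both statements hold for all $p$, $q$ and $d$.*

*Proof.* See Appendix D.

### 4.3 Non-minimum phase systems

**Theorem 2.** *Let Assumption A hold. For all $p$, $q$ and $d$,*

$$
\beta_q(d)\le c_q(\tau+h-d)_++O(\rho(\tau+h)).
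$$

*Proof.* See Appendix D.

The next lemma converts smallness of $H$ near $1$ into accumulated step error.

**Lemma 5.** *Let $p=1$, $T\ge0$ and $N=2+\delta T$. Let $H$ have the form (1), with $\|W\|\le2T$. Suppose that*

$$
|H(e^{-s})|\lesssim N^2\exp\!\big(-T\alpha+80T\alpha|s|^2/\delta^2\big)\quad\text{for }|s|\le\delta/4,\ \alpha\ge\delta/N. \tag{3}
$$

*If the filter has type $q$, then $\|W\|\ge c_q(T-d)_+-O(\rho(T))$.*

*Proof.* See Appendix E.

**Theorem 3.** *Let Assumption A hold.*

*(a) If $p=1$, then for all $q$ and $d$,*

$$
\beta_q(d)\ge c_q(\tau-d)_+-O(\rho(\tau)).
$$

*(b) For any $p$, if $\Lambda$ is nonempty, then*

$$
\beta(d)+d\gtrsim\frac\tau p+\max_{\xi\in\Lambda}\frac1{|1-\xi|}.
$$

*Proof.* See Appendix F.

**Remark 1.** For $p=1$, Theorems 2 and 3 give $\beta(0)\sim\tau$ and $\beta_2(0)\sim2\tau$ whenever $\delta\tau/\log n\to\infty$. Hence the factor $2$ in Lemma 2 is optimal. In this regime, passing from a step filter to a ramp filter doubles the best achievable bias over $\mathcal F$.

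**Remark 2.** Every conjugation-invariant finite multiset in the closed disc that avoids $1$ occurs as $\Lambda$: take a minimal realization of $G=a$, for which $\det M=a$. For $G=(\lambda-1+\delta)^r$ with $3\le r\le n$, we have $\delta\tau\ge r$. Theorem 2, applied with $r$ in place of $n$, then shows that Theorem 3(a) is attained up to $O(\rho(\tau))$.

## 5. The Hidden Delay of Zeros Near the Unit Circle

The term $h$ in Theorem 2 is necessary. It can be added to any given set of at most $n/2$ zeros, with almost no change in the group delay.

**Theorem 4.** *Let $n$ exceed an absolute constant, let $1/n\le\delta\le1$, and put $r=1-\delta n^{-\log n}$. Let $\Lambda_0$ be a conjugation-invariant multiset of at most $n/2$ points in $\{|\xi|\le1,\ |1-\xi|\ge\delta\}$, with group delay $\tau_0$.*

*There is a conjugation-invariant multiset $\Lambda_1$ of at most $n/2$ points in the same region, all of modulus $r$, with the following property. Every system of order at most $n$ that satisfies Assumption A and has $p=1$ and $\Lambda=\Lambda_0\cup\Lambda_1$ obeys*

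$$
0\le\tau-\tau_0\le n^{2-\log n},\qquad \beta_q(d)=c_q(\tau+h-d)_++O(\rho(\tau+h))
$$

*for all $q$ and $d$.*

*Proof.* See Appendix G.

Taking $\Lambda_0$ empty shows that the constant in $h$ cannot be reduced. Taking $\delta\tau_0$ of order $\log n$ shows that the condition in Remark 1 cannot be weakened to $\delta\tau\ge c\log n$, however large the constant $c$.

## 6. Three Case Studies

The first system is $(z-1.5)/(z-0.5)$, from [5]. Here $\Lambda=\{2/3\}$, so the sequences in (2) are $c(2/3)^j$ with $|c|\le3$. Lemma 1 gives $\beta(d)=3(2/3)^d$.

The second is $(z+1)(z^2+1)/z^4$, also from [5], for which $\Lambda=\{0,-1,i,-i\}$. A sequence in (2) is $4$-periodic with zero mean from $j=1$ onward. Each of its values there differs from the other three by at most $1$, $2$ and $1$, so it has modulus at most $1$. The pattern $1,0,-1,0$ attains this bound. Hence $\beta(0)=2$ and $\beta(d)=1$ for every $d\ge1$. Delay beyond one sample does not help any estimator.

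For the third, take $\Lambda_0$ empty in Theorem 4, write $\Lambda_1=\{re^{\pm it_l}\}$, and consider

$$
G_\varrho(\lambda)=\prod_l(\lambda^2-2\varrho\lambda\cos t_l+\varrho^2).
$$

Theorems 1 and 4 give the following values as $n\to\infty$.

| $\varrho$ | Zeros in the $z$-plane | $\beta(0)$ | $\beta_2(0)$ |
|---|---|---|---|
| $1/r$ | just inside the circle | $0$ | $0$ |
| $1$ | on the circle | $O(1/\delta)$ | $O(1/\delta)$ |
| $r$ | just outside the circle | $(1+o(1))h$ | $(2+o(1))h$ |

Corresponding zeros differ by $O(n^{-\log n})$, and $\tau\to0$ in all three cases. The side of the circle on which a zero lies is irrelevant to asymptotic unbiasedness for steps and ramps. For rate-limited faults it matters even at this scale.

## 7. Conclusion

For one fault channel, non-minimum phase zeros act on rate-limited faults as a delay between $\tau$ and $\tau+h$, up to lower-order terms. Both ends occur when $\delta\ge1/n$, and unbiasedness for ramps doubles the resulting bounds. We do not claim that the remainder $\rho$ is optimal, and we have not bounded the length or the noise gain of near-optimal filters. For several fault channels, the coefficients of $\tau$ in our upper and lower bounds differ by a factor of order $p$.

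## Appendix A: Proof of Lemma 1

By observability, the first block column of $M$ has full column rank at every $\lambda$. It therefore has a polynomial left inverse $U_0$. For a stable filter, put $U_K=[-KC(I-\lambda A)^{-1}\ \ K]$. Applying Bézout's identity to the maximal minors, and using adjugates, gives a polynomial matrix $U$ with $UM=\gamma I$. Thus, for a polynomial matrix $V$,

$$
U_0M=[I\ \ V],\qquad U_KM=[0\ \ H],\qquad UM=\gamma I. \tag{4}
$$

Stack the first two identities and apply the Cauchy–Binet formula. This expresses $\det H$ as a combination of the maximal minors of $M$, with coefficients analytic on the closed disc. Part (b) follows.

For $k\ge d$, let $R_k$ be the supremum of $\|f(k-d)\|_\infty$ over noise-free trajectories on $[0,k]$ with zero output and $\|\Delta f\|_\infty\le1$. Dropping the first sample shows that $R_k$ is nonincreasing. Call its limit $R$.

Reverse time by setting $\varphi(j)=f(k-j)$ and $\tilde x(j)=x(k-j)$. Then $M(\sigma)(\tilde x,\varphi)=0$ at all $j<k$. By (4), $\gamma(\sigma)\varphi=0$ and $\tilde x=-V(\sigma)\varphi$, except at a bounded number of final indices. Write $\gamma(\sigma)=\gamma(1)+\gamma_1(\sigma)(1-\sigma)$. Since $\gamma(1)\ne0$, both sequences are bounded independently of $k$, again apart from a bounded number of final indices. In particular $R<\infty$. A diagonal argument gives bounded infinite sequences with

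$$
M(\sigma)(\tilde x,\varphi)=0,\qquad \|(1-\sigma)\varphi\|_\infty\le1,\qquad \|\varphi(d)\|_\infty=R. \tag{5}
$$

A zero-output trajectory and its negative produce the same law of the noisy observations. Every estimator thus has worst-case bias at least $R_k$ at time $k$, so $\beta(d)\ge R$. For a stable filter of type 1, (4) and (5) give $H(\sigma)\varphi=0$. By (1), $\varphi(d)=\sum_jW_j(\varphi(j)-\varphi(j+1))$. Hence $\beta_1(d)\ge R$.

Conversely, fix $k$ with $R_k<\infty$. On zero-output trajectories, each component of $f(k-d)$ is a linear functional of $\Delta f$ with norm at most $R_k$. Extend it by the Hahn–Banach theorem. The difference between the component and this extension vanishes on the kernel of the output map, so it is linear in the outputs. Hence all noise-free trajectories satisfy

$$
f(k-d)-\sum_{j<k}W_j\Delta f(k-j)=\sum_{j\le k}K_jy(k-j),\qquad \|W\|\le R_k .
$$

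Taking $f=0$ gives $\sum_jK_jCA^{k-j}=0$. For $K=\sum_jK_j\lambda^j$, it follows that $KC(I-\lambda A)^{-1}$ is a polynomial of degree less than $k$. Taking $x(0)=0$ then gives (1). Thus $K$ is a stable FIR filter of type 1. By time invariance its bias is at most $R_k$ at all later times. This proves (a), with common value $R$.

The function $a/\gamma$ has summable Taylor coefficients. The bounded sequence $\varphi$ in (5) therefore satisfies $a(\sigma)\varphi=0$, which gives $R\le\Gamma(d)$. If $p=1$, part (b) gives $H(\sigma)\varphi=0$ for every sequence in (2). As above, $|\varphi(d)|\le\|W\|$, and (c) follows. ∎

## Appendix B: Proof of Lemma 2

Clearly $\beta_q\le\beta_{q+1}$. Take a filter of type $q$ and write $W=(1-\lambda)^{q-1}\tilde W$. Put

$$
Z_m=\frac{1+\lambda+\dots+\lambda^{m-1}}m,\qquad Y=(1-\lambda)^{q-1}Z_m\tilde W(1).
$$

The stable filter $(I+(1-\lambda)Y)K$ has step error $W-YH$. Since $H(1)=I$, it has type $q+1$.

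The norm is submultiplicative, $\|Z_m\|=1$, and $\|(1-\lambda)Z_m\|=2/m$. If $q=1$, then (1) gives $\|YH\|\le\|W\|(1+2\|W\|/m)$. If $q\ge2$, then $\|YH\|\to0$ as $m\to\infty$. Hence $\beta_2\le2\beta_1$, and $\beta_{q+1}\le\beta_q$ for $q\ge2$. ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Lemma 3.* Each left-hand side is the real part of an analytic function $\psi$ on $|s|\le\delta/4$, and $\operatorname{Re}\psi=0$ for $\alpha=0$. Direct differentiation gives

$$
\psi'(s)=\int\frac{d\nu(\xi)}{(1-\bar\xi e^{s})(1-\xi e^{-s})}. \tag{6}
$$

In the first case, $\nu$ places mass $1-|\xi|^2$ at each $\xi\in\Lambda$, and $\psi'(0)=\tau$. In the second, $d\nu=(\log n)\,dt/(2\pi)$ at $\xi=e^{it}$ for $t\in\mathcal I$, and $\psi'(0)=h$.

For $|s|\le\delta/4$, both factors in the denominator have modulus at least $|1-\xi|/2$. Thus $|\psi'|\le4\psi'(0)$. Conjugation invariance makes $\psi'$ even, so the Schwarz lemma gives

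$$
|\psi'(s)-\psi'(0)|\le5\psi'(0)(4|s|/\delta)^2 .
$$

Integrating from $i\omega$ to $s$ proves the lemma. ∎

*Lemma 4.* Replacing $F(s)$ by $\eta F(\eta s)$, we may assume $\eta=1$. Put $F_1=(1+s^2)F$ and $\epsilon=1/\log(2Q)\le1/2$. On $|s|=1$ we have $|1+s^2|=2|\alpha|$, so $|F_1|\le2Q$. On the chord $\alpha=\epsilon$ we have $|F_1|\le4/\epsilon$.

In the region $\{|s|<1,\ \alpha<\epsilon\}$, consider $\pi$ minus the angle that the chord subtends at $s$. This function is bounded and harmonic, vanishes on the chord, and is at least $\pi/2$ on the circular arc. At $s\in[-\epsilon,0]$, the harmonic measure of the arc is therefore at most

$$
\frac4\pi\arctan\frac{2\epsilon}{\sqrt{1-\epsilon^2}}\le3\epsilon .
$$

The two-constants theorem gives $|F(s)|\le|F_1(s)|\le(4/\epsilon)(2Q)^{3\epsilon}=4e^3\log(2Q)$. ∎

## Appendix D: Proofs of Theorems 1 and 2

By Lemmas 1 and 2, it suffices to bound $|\varphi(d)|$ for $\varphi$ as in (2). If $\Lambda$ is empty, then $\varphi=0$. Otherwise put

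$$
g_j=\varphi(j)-\varphi(j+1),\qquad \Phi_m(\lambda)=\sum_{j\ge0}g_{m+j}\lambda^j,\qquad \Phi=\Phi_0 .
$$

The recurrence gives $\Phi=\Pi/\prod_\xi(1-\xi\lambda)$, where $\Pi$ is a polynomial of degree less than $|\Lambda|$. Each $\Phi_m$ has the same denominator, as does $\Psi_m=\sum_j\varphi(m+j)\lambda^j$. The identity $\lambda\Phi_m=(\lambda-1)\Psi_m+\varphi(m)$ and the bound $|g_j|\le1$ give

$$
\Phi_m(1)=\varphi(m),\qquad |\Phi_m(e^{-s})|\le2/\alpha\quad(0<\alpha\le1). \tag{7}
$$

Also, $\Phi_m(e^{-s})$ is analytic on $|s|\le\delta/4$.

*Theorem 1.* If $\Lambda$ lies on the circle, the bounded sequence $g$ is a linear combination of the sequences $\xi^j$. Extend it to $j\in\mathbb Z$ by the same formula. The powers $\xi^j$ return simultaneously and arbitrarily close to $1$ as $j\to\infty$, so the extension also satisfies $|g_j|\le1$. For $|\lambda|>1$ we have $\Phi_d(\lambda)=-\sum_{j\ge1}g_{d-j}\lambda^{-j}$, and hence $|\Phi_d(e^{-s})|\le1/|\alpha|$ for $\alpha<0$. Lemma 4 with $\eta=\delta/4$ and $Q=4$ gives $|\varphi(d)|\lesssim1/\delta$. ∎

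*Theorem 2.* Put $T=\tau+h$, $N=2+\delta T$ and $\ell=\log N$. Recall that $\log n\le4N$.

**Step 1: A bound outside the disc.** Fix $|\lambda|>1$. Put $\kappa=1-1/|\lambda|$ and $r=\sqrt{1-\kappa/(2n)}$. The function

$$
Y(\zeta)=\frac{\Pi(\zeta)}{\prod_\xi(\zeta/r-r\bar\xi)}
$$

is analytic on $|\zeta|\ge r$, vanishes at infinity, and has the same modulus as $\Phi$ on $|\zeta|=r$. Its mean square on that circle is at most $1/(1-r^2)=2n/\kappa$. Applying the Cauchy–Schwarz inequality to its Laurent series gives

$$
|Y(\lambda)|\le(2n/\kappa)^{1/2}(|\lambda|^2-1)^{-1/2}\le\sqrt n/\kappa .
$$

Since $|\lambda-\bar\xi|\ge\kappa$,

$$
\left|\frac{\Phi(\lambda)}{b(\lambda)}\right|=|Y(\lambda)|\prod_\xi\frac{|\lambda-r^2\bar\xi|}{r|\lambda-\bar\xi|}\le\frac{\sqrt n}{\kappa}\,r^{-n}\Big(1+\frac1{2n}\Big)^n\le\frac{3\sqrt n}{1-1/|\lambda|}. \tag{8}
$$

Here $\Phi/b=\Pi/a$ is analytic for $|\lambda|>1$, including at infinity.

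**Step 2: A better bound near the zero-free arc.** Put $\theta'=\theta-\delta/N\ge\theta/2$, and let $|\omega_0|\le\theta'$. For $\xi\in\Lambda$,

$$
|e^{i\omega_0}-\xi|\ge2\sin\frac\theta2-2\sin\frac{\theta'}2\ge\frac\delta{2N}.
$$

It follows that $|1-\xi|\le3N|e^{i\omega_0}-\xi|$.

Let $\eta=\delta/(8N^3)$. On $|s-i\omega_0|\le\eta$, both denominator factors in (6) have modulus at least $|e^{i\omega_0}-\xi|/2$. Formula (6) for the derivative of $-\log b(e^{-s})$ remains valid there, and bounds it by $36N^2\tau$. Hence $|b(e^{-s})|\le e^5$ on this disc, and $\Phi(e^{-s})$ is analytic on it.

By (7) and (8), Lemma 4 applies on this disc with $Q=6e^5\sqrt n$. Since $\log Q\lesssim N$, there is an absolute constant $c\in(0,1)$ such that $\epsilon=c\delta/N^4$ satisfies

$$
|\Phi(e^{-s})|\lesssim1/\epsilon\qquad(-\epsilon\le\alpha\le0,\ |\omega|\le\theta'). \tag{9}
$$

**Step 3: The appearance of $h$.** Outside the unit disc, $|b|\ge1$. On the circle $|\lambda|=e^\epsilon$, estimate (9) gives $|\Phi/b|\lesssim1/\epsilon$ when $|\arg\lambda|\le\theta'$. On the rest of that circle, (8) gives $|\Phi/b|\lesssim\sqrt n/\epsilon$. By the two-constants theorem,

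$$
|\Phi(\lambda)|\lesssim\epsilon^{-1}|b(\lambda)|\,n^{\tilde\chi(e^\epsilon/\lambda)/2}\qquad(|\lambda|>e^\epsilon),
$$

where $\tilde\chi$ is the harmonic measure of $\theta'\le|t|\le\pi$.

Suppose $|s|\le\delta/4$. The point $e^\epsilon/\lambda$ is then within $\delta/4$ of $1$, so its Poisson kernel is at most $8/\delta$ on $\theta'\le|t|\le\theta$. Thus $\tilde\chi-\chi=O(1/N)$ there, and $n^{O(1/N)}=O(1)$. Lemma 3 and the identity $|b(\lambda)|\,|b(1/\bar\lambda)|=1$ now give

$$
|\Phi(e^{-s})|\lesssim\epsilon^{-1}\exp\!\big(T|\alpha|(1+80|s|^2/\delta^2)\big)\qquad(\alpha<0,\ |s|\le\delta/4). \tag{10}
$$

The range $-\epsilon\le\alpha<0$ is covered directly by (9).

**Step 4: Removing the delay.** Put

$$
\eta_1=\frac\delta4(\ell/N)^{1/3},\qquad m=\max\{d,\lceil T(1+80\eta_1^2/\delta^2)\rceil\}.
$$

Then $m-d\le(T-d)_++O(\rho(T))$. We have $\Phi_m=\lambda^{-m}\Phi-\sum_{j<m}g_j\lambda^{j-m}$. For $|s|\le\eta_1$ and $\alpha<0$, estimate (10) therefore gives

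$$
|\Phi_m(e^{-s})|\lesssim\epsilon^{-1}+|\alpha|^{-1}\lesssim N^4/|\alpha| .
$$

By (7) and Lemma 4, $|\varphi(m)|\lesssim\ell/\eta_1=4\rho(T)$. Finally, $|\varphi(d)|\le m-d+|\varphi(m)|$. ∎

## Appendix E: Proof of Lemma 5

Put $W^+=\sum_j(W_j)_+$. Consider the ramp response

$$
S(\lambda)=\frac{H(\lambda)}{(1-\lambda)^2}=\sum_kS_k\lambda^k,
$$

with $S_k=0$ for $k<0$. By (1), $S_k=(k+1-d)_+-\sum_{j\le k}W_j$ for $k\ge0$. Hence

$$
S_k\ge k-d-W^+\qquad(k\in\mathbb Z). \tag{11}
$$

We show that an average of $S_k$ centred just before time $T$ is small.

Put $\ell=\log N$ and $\alpha=\delta(\ell/N)^{1/3}$. Then $\delta/N\le\alpha\le\delta$, $\ T\alpha^3/\delta^2\le\ell$, and $\ell/\alpha=\rho(T)$. We claim that for all $|\omega|\le\pi$,

$$
|S(e^{-s})|\lesssim\frac{N^2}{\alpha^2}\exp\!\Big(-T\alpha+\frac{80T\alpha|s|^2}{\delta^2}\Big)\le\frac{N^2}{\alpha^2}\exp\!\Big(-T\alpha+80\ell+\frac{80\ell\omega^2}{\alpha^2}\Big). \tag{12}
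$$

For $|s|\le\delta/4$, this follows from (3) and $|1-e^{-s}|\ge\alpha/2$. For $|s|>\delta/4$, the first exponential is at least $1$, while (1) gives $|S|\le4/\alpha^2+4T/\alpha\lesssim N/\alpha^2$.

Let $m=\lfloor T-487\ell/\alpha\rfloor$ and $V=405\ell/\alpha^2$. Define weights by

$$
\sum_{k\in\mathbb Z}\pi_ke^{ks}=\exp\big(ms+V(\cosh s-1)\big).
$$

They are the law of $m$ plus the difference of two independent Poisson variables of mean $V/2$. Thus they are nonnegative, sum to one, and have mean $m$.

For $0<\alpha\le1$ and $|\omega|\le\pi$, we have $\operatorname{Re}\cosh s-1\le\alpha^2-\omega^2/5$. Cauchy's formula and (12) give

$$
\begin{aligned}
\Big|\sum_k\pi_kS_k\Big|&=\Big|\frac1{2\pi}\int_{-\pi}^{\pi}S(e^{-s})e^{ms+V(\cosh s-1)}\,d\omega\Big|\\
&\lesssim\frac{N^2}{\alpha^2}e^{-(T-m)\alpha+485\ell}\int_{\mathbb R}e^{-\ell\omega^2/\alpha^2}\,d\omega\ \lesssim\ \frac1\alpha .
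\end{aligned}
$$

Averaging (11) yields $W^+\ge m-d-O(1/\alpha)\ge T-d-O(\rho(T))$. We always have $\|W\|\ge W^+\ge0$. If $q\ge2$, then $\sum_jW_j=0$, so $\|W\|=2W^+$. ∎

## Appendix F: Proof of Theorem 3

Take a stable filter of type at least 1, and let $\mu\ge\|W\|$. On the closed disc, $\operatorname{Re}(1-\lambda)\ge0$. Every eigenvalue of $H(\lambda)$ therefore has modulus at most

$$
1+\mu|1-\lambda|\le\sqrt2\,|1+\mu(1-\lambda)| .
$$

By Lemma 1(b), the function $\det H/\big(b\,(1+\mu(1-\lambda))^p\big)$ is analytic on the closed disc. The maximum principle gives

$$
|\det H(\lambda)|\le2^{p/2}(1+\mu|1-\lambda|)^p|b(\lambda)|. \tag{13}
$$

(a) If $\|W\|>2\tau$, the required bound holds. Otherwise, (13) with $\mu=2\tau$ and Lemma 3 give (3) with $T=\tau$. Lemma 5 applies.

(b) Take $\mu=\|W\|+d$. Every eigenvalue of $H(\lambda)$ lies within $\mu|1-\lambda|$ of $1$. Since $H(\xi)$ is singular for $\xi\in\Lambda$, we get $\mu\ge1/|1-\xi|\ge1/2$.

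At $\lambda_0=1-1/(4\mu)$ we have $|\det H(\lambda_0)|\ge(3/4)^p$. Hence (13) gives $-\log|b(\lambda_0)|\lesssim p$. On the other hand, $|1-\xi\lambda_0|\le\frac54|1-\xi|$, so

$$
|b(\lambda_0)|^2=\prod_\xi\Big(1-\frac{(1-\lambda_0^2)(1-|\xi|^2)}{|1-\xi\lambda_0|^2}\Big)\le\exp\Big(-\frac{4\tau}{25\mu}\Big).
$$

Thus $\mu\gtrsim\tau/p$. Taking the infimum over filters and using Lemma 1(a) proves (b). ∎

## Appendix G: Proof of Theorem 4

Put $T=\tau_0+h$, $N=2+\delta T$, and $\mathcal D=\{|\lambda|<1,\ |1-\lambda|\le\delta/4\}$. Then $\log n\lesssim N\lesssim n$.

**Step 1: Two auxiliary functions.** Let $b_0$ be the all-pass factor of $\Lambda_0$. Form $\tilde b$ from it by replacing each $\xi$ with $\xi/\max(r,|\xi|)$. Each point moves by at most $1-r$. On $\mathcal D$, every numerator and denominator factor of $b_0$ has modulus at least $3\delta/4$. Since $n(1-r)/\delta\to0$, we have $|\tilde b|\lesssim|b_0|$ on $\mathcal D$. Also define

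$$
\Omega(\lambda)=\exp\Big(-\frac{\log n}{4\pi}\int_{\mathcal I}\frac{e^{it}+\lambda}{e^{it}-\lambda}\,dt\Big).
$$

Then $|\Omega|=n^{-\chi/2}$. Apart from the two endpoints, its boundary modulus is $n^{-1/2}$ on $\mathcal I$ and $1$ elsewhere.

**Step 2: Choice of the zeros.** Let $m=\lfloor n/4\rfloor$. Draw $t_1,\dots,t_m$ independently from the probability density

$$
\kappa(t)=\frac{\tan(\theta/2)}{|1-e^{it}|^2},\qquad t\in\mathcal I,
$$

and put $\Lambda_1=\{re^{\pm it_l}\}$. For $j\ge0$ and $\lambda\in\mathcal D$, define

$$
X_j(\lambda,t)=\frac{e^{ijt}P_\lambda(t)}{2\pi\kappa(t)\,\tilde b(e^{it})\,\Omega(e^{it})}.
$$

Here $|e^{it}-\lambda|\ge\frac34|1-e^{it}|$ and $1-|\lambda|^2\le\delta/2$. Hence $|X_j|\lesssim\sqrt n$, and $X_j$ is Lipschitz in $\lambda$ with constant $O(\sqrt n/\delta)$.

Take a $(\delta/n)$-net of $\mathcal D$ with $O(n^2)$ points. Apply Hoeffding's inequality to the real and imaginary parts of $X_j$, at each net point and for each $j\le n^{2+\log n}$. For a large enough absolute constant $c$, each sample mean deviates from its expectation by more than $c\log n$ with probability at most $2e^{-2\log^2n}$. The union of these events has probability $o(1)$.

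For larger $j$, the assumption $\delta\ge1/n$ gives $r^j\le e^{-n}$. Consequently, with probability $1-o(1)$,

$$
r^j\Big|\int_{\mathcal I}X_j(\lambda,t)\kappa(t)\,dt-\frac1m\sum_lX_j(\lambda,t_l)\Big|\lesssim\log n\qquad(j\ge0,\ \lambda\in\mathcal D). \tag{14}
$$

The inequality $|1-re^{it_l}|\ge\delta$ can fail only if $|t_l|$ is within $O(1-r)$ of $\theta$. The probability that this happens for some $l$ is $O(n(1-r)/\delta)=o(1)$. Fix a sample for which it never happens and (14) holds. The added group delay is then at most $n(1-r)/\delta^2\le n^{2-\log n}$.

**Step 3: Functions vanishing at these points are small.** Let $J=\sum_jJ_j\lambda^j$ be analytic on the closed disc and vanish on $\Lambda_0\cup\Lambda_1$, with multiplicity. Then

$$
F(\lambda)=\frac{J(r\lambda)}{\tilde b(\lambda)\Omega(\lambda)}
$$

is bounded and analytic in the disc, so it is the Poisson integral of its boundary values.

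Fix $\lambda\in\mathcal D$. The complement of $\mathcal I$ contributes at most $\|J\|=\sum_j|J_j|$ in modulus. The arc $\mathcal I$ contributes

$$
\sum_jJ_jr^j\int_{\mathcal I}X_j(\lambda,t)\kappa(t)\,dt .
$$

Replacing each integral by its sample mean turns this sum into zero, because $J(re^{it_l})=0$ for every $l$. By (14), $|F(\lambda)|\lesssim\|J\|\log n$. Therefore

$$
|J(r\lambda)|\lesssim\|J\|(\log n)\,|b_0(\lambda)|\,n^{-\chi(\lambda)/2}\qquad(\lambda\in\mathcal D). \tag{15}
$$

**Step 4: The bias.** Take a stable filter of type $q$. For the lower bound we may assume $d\le T$ and $\|W\|\le2T$. Put $\mu=\|W\|+d\le3T$. By (1), $H=1-(1-\lambda)\tilde W$ with $\|\tilde W\|\le\mu$.

The function $Z=1/(1+\mu(1-\lambda))$ has nonnegative Taylor coefficients with sum one, and $\mu(1-\lambda)Z=1-Z$. Hence $J=HZ$ satisfies $\|J\|\le3$. By Lemma 1(b), it vanishes on $\Lambda$ with multiplicity.

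Let $|s|\le\delta/4$ and $\alpha\ge\delta/N$, and put $s'=s-\log(1/r)$. For large $n$,

$$
0<\operatorname{Re}s'\le\alpha,\qquad |s'|\le|s|,\qquad T\log(1/r)\le1 .
$$

Apply (15) at $e^{-s'}\in\mathcal D$, and then Lemma 3 to $\Lambda_0$. Since $|1+\mu(1-e^{-s})|\lesssim N$ and $\log n\lesssim N$, we obtain

$$
|H(e^{-s})|\lesssim N^2\exp\!\big(-T\alpha+80T\alpha|s|^2/\delta^2\big).
$$

This is (3). Lemma 5 gives $\beta_q(d)\ge c_q(T-d)_+-O(\rho(T))$. Since $0\le\tau+h-T\le1$, Theorem 2 supplies the matching upper bound. ∎
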